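# Asymptotically Sharp Limits on Monolithic Sum-of-Squares Barrier Certificates for Linear Stochastic Hybrid Networks with Reflecting Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of stochastic hybrid systems are certified by weighted sums of subsystem barrier certificates because a monolithic sum-of-squares (SOS) program is too large to solve. We determine how much more coupling the monolithic program could certify. We consider scalar linear subsystems with additive noise, whose states are reflected at asynchronous jump times. Certificates are global, counter-independent polynomials with positive definite leading form, and are required to exist for every sampling period. Over all sizes and topologies, the supremal gain of monolithic SOS certificates of degree $2k$ over optimally weighted sums is $(4+o(1))k$. At degree four it is exactly $3$. The upper bound comes from Gaussian pseudo-distributions of signs. The lower bound comes from networks whose gain approaches at least the squared largest zero of a Hermite polynomial. If the SOS requirement is replaced by nonnegativity, the gain is unbounded already at degree six.

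**Keywords:** stochastic hybrid systems, barrier certificates, compositional reasoning, sum-of-squares lower bounds

## 1 Introduction

A barrier certificate bounds the probability that a stochastic hybrid system (SHS) reaches an unsafe set. Polynomial certificates can be computed by SOS programming, but the number of coefficients grows as the dimension raised to the degree. Zaker, Akbarzadeh, Samari and Lavaei (2024) avoid this growth for networks with local jumps by certifying the network with a weighted sum of subsystem certificates. Their Section 7.4 compares the cost of this approach with that of a monolithic program of degree four. It leaves open how much the monolithic program would gain if it could be solved.

We answer this question for scalar linear subsystems whose jumps reflect the local state, and for the global polynomial certificates of Definition 3.1. A class of certificates is measured by the largest coupling strength that it certifies for every sampling period. Let $G_k$ be the supremum, over all such networks, of the ratio between this threshold for monolithic SOS certificates of degree $2k$ and the threshold for weighted sums. Let $\theta_k$ be the square of the largest zero of the Hermite polynomial $\mathrm{He}_{k+1}$. Our main result is that, for $k\ge2$,

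$$
\theta_k\le G_k\le 4k+O(\sqrt{k\log k}),\qquad G_2=3. \tag{1.1}
$$

Since $\theta_k=4k-O(k^{1/3})$ (Szegő, 1975, Section 6.32), the gain is asymptotically twice the degree. We also show that polynomial certificates of degree six have unbounded gain when their inequalities need only be nonnegative. The limit in (1.1) is therefore caused by SOS verification.

The closest bounds concern switched linear systems. Parrilo and Jadbabaie (2008) bound the conservatism of SOS Lyapunov functions in terms of the dimension or the number of modes, both of which grow with the network. Ahmadi and Jungers (2016) show that no fixed degree certifies every stable system. In contrast, (1.1) compares each degree with the compositional certificate, uniformly in the size and with the sharp leading constant. Sign-invariant norms are studied by Friedland (2021) and by Ofir and Margaliot (2026), and the latter average a matrix over sign changes to obstruct contraction. Peng and Liu (2026) quantify the conservatism of local passivity information.

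Our upper bound averages over a pseudo-distribution of sign changes. Pseudo-moments were used for switched systems by Legat, Parrilo and Jungers (2020). On the hypercube, Mohanty, Raghavendra and Xu (2020) lift pseudo-moments from degree two to degree four, and Laurent and Varvitsiotis (2011) bound the strength of cut inequalities on a fixed number of points. Our lower bound penalizes the nonlinear part of a function on Gaussian space. This device comes from integrality gaps for quadratic programming (Alon et al., 2006; Khot and O'Donnell, 2009). Extreme zeros of orthogonal polynomials also govern Lasserre's measure-based hierarchy (de Klerk and Laurent, 2020).

## 2 Stochastic Hybrid Systems

### 2.1 Notation

The Euclidean norm of a vector or tensor is $|\cdot|$, and $\mathsf b_i$ is the $i$-th unit vector. A *form* is a homogeneous polynomial. We write $p\preceq q$ if $q-p$ is SOS, and set $D_Ap(x)=\nabla p(x)^\top Ax$. The matrix $S_I$ negates the coordinates in the set $I$. A polynomial is *sign-invariant* if $p\circ S_I=p$ for all $I$. The polynomials $\mathrm{He}_j$ are monic and orthogonal for the standard Gaussian law.

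### 2.2 Preliminaries

SOS polynomials of bounded degree make up a closed convex cone. Products and polynomial substitutions preserve the SOS property. We use three further elementary facts.

**(F1)** *If a binary form $f$ is nonnegative on the nonnegative quadrant and $p,q$ are SOS, then $f(p,q)$ is SOS.* Indeed, $f$ factors into linear forms with nonnegative coefficients and positive semidefinite quadratic forms.

**(F2)** *For polynomial vectors $u,v$ and $t>0$, one has $\pm u^\top v\preceq t|u|^2+|v|^2/(4t)$ and $(u^\top v)^2\preceq|u|^2|v|^2$.* The second relation is Lagrange's identity.

**(F3)** *A form $p$ of degree $2k$ satisfies $\pm p\preceq C|x|^{2k}$ for some $C$. A polynomial $q$ of lower degree satisfies $q\preceq\varepsilon|x|^{2k}+C_\varepsilon$ for every $\varepsilon>0$.*

For the first claim, $p$ is a quadratic form in the monomials of degree $k$, and $|x|^{2k}$ is a positive diagonal one. For the second, let $q$ be a form of degree $j<2k$. Homogenization and (F1) give $q\preceq C(1+|x|^{2k})$. Hence $q(x)=t^jq(x/t)\preceq Ct^j+Ct^{j-2k}|x|^{2k}$, and we take $t$ large.

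A matrix $A$ is *diagonally stable* if $\Xi A+A^\top\Xi$ is negative definite for some positive diagonal $\Xi$.

**Theorem 2.1** (Barker, Berman and Plemmons, 1978). *A real matrix $A$ is diagonally stable if and only if $AX$ has a negative diagonal entry for every nonzero positive semidefinite $X$.*

### 2.3 Interconnected SHS

**Definition 2.2.** A *reflecting network* consists of $N$ scalar closed-loop subsystems

$$
\begin{aligned}
\mathsf dx_i&=\Big(-a_ix_i+g\sum_{j\ne i}K_{ij}x_j\Big)\mathsf dt+\sigma_i\,\mathsf d\mathbb W^i_t+\rho_i\,\mathsf d\mathbb P^i_t, && t\notin\Delta_i,\\
x_i(t)&=-x_i(t^-)+\varsigma_i(t), && t\in\Delta_i .
\end{aligned}
$$

Here $a_i>0$, the matrix $K$ has zero diagonal, and $g\ge0$ is the *coupling strength*. The Brownian motions $\mathbb W^i$, the Poisson processes $\mathbb P^i$ of rates $\lambda_i$, and the i.i.d. sequences $\varsigma_i$ are independent. Each $\varsigma_i$ has all moments. Each subsystem has its own jump set $\Delta_i\subset\tau\mathbb N$, where $\tau>0$ is the sampling period.

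With $A_g=-\mathsf{diag}(a_1,\dots,a_N)+gK$, the generator of the flow is

$$
\mathcal LB=D_{A_g}B+\sum_i\Big(\tfrac12\sigma_i^2\partial_i^2B+\lambda_i\big(B(x+\rho_i\mathsf b_i)-B(x)\big)\Big).
$$

## 3 Monolithic and Compositional Barrier Certificates

We apply the flow and jump inequalities of Zaker et al. (2024, Definition 5.1) to the whole network on $\mathbb R^N$. Any set of subsystems may jump together, and successive jumps of the network may be one period apart.

**Definition 3.1.** Let $B$ be a polynomial of degree $2k$ with positive definite leading form. It is a *certificate* for the period $\tau$ if there are $\gamma_1\in\mathbb R$, $\gamma_2>0$ and $\eta_1,\eta_2\ge0$, with $\ln\gamma_2<\gamma_1\tau$, such that

$$
B,\qquad -\mathcal LB-\gamma_1B+\eta_1,\qquad \gamma_2B+\eta_2-\mathbb E\,B\Big(S_Ix+\sum_{i\in I}\varsigma_i\mathsf b_i\Big) \tag{3.1}
$$

are nonnegative for every $I\subseteq\{1,\dots,N\}$. It is an *SOS certificate* if these polynomials are SOS. It is *compositional* if $B=\sum_i\xi_iB_i(x_i)$.

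Over one period, a certificate satisfies

$$
\mathbb E[B(x')\mid x]\le\gamma B(x)+\eta,\qquad \gamma=\gamma_2e^{-\gamma_1\tau}<1, \tag{3.2}
$$

for some $\eta$. Suppose that $B\le\mu$ on the initial set and $B\ge\beta$ on the unsafe set. Then the probability of being unsafe at one of the first $\mathcal T$ sampling instants is at most $(\mu+\eta\mathcal T)/\beta$.

**Definition 3.2.** Let $g_k$ be the supremum of the $g$ for which an SOS certificate of degree $2k$ exists for every $\tau>0$. The certificate may depend on $\tau$. Define $g_{\rm c}$ in the same way using compositional certificates of any degree, SOS or not. Set
$$G_k=\sup g_k/g_{\rm c},$$
where the supremum runs over all reflecting networks with $g_{\rm c}<\infty$.

Write $A=A_g$, and let $V$ be the leading form of a certificate. The terms of degree $2k$ in (3.1) give

$$
V\ge0,\qquad D_AV\le-\gamma_1V,\qquad V\circ S_I\le\gamma_2V. \tag{3.3}
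$$

For an SOS certificate these relations hold in the order $\preceq$. Taking $I=\emptyset$ shows that $\gamma_2\ge1$, and hence $\gamma_1>0$. The next lemma reduces the problem to sign-invariant forms.

**Lemma 3.3.**

(a) *Let $V$ be a sign-invariant form with $V\succeq c|x|^{2k}$ and $D_AV\preceq-c|x|^{2k}$ for some $c>0$. Then $V$ is an SOS certificate for every $\tau$. If the two relations hold only pointwise, then $V$ is a certificate for every $\tau$.*

(b) *Suppose that SOS certificates of degree $2k$ exist for every $\tau$. Then, for every $\varepsilon>0$, some positive definite sign-invariant form $\bar V$ of degree $2k$ satisfies $D_A\bar V\preceq\varepsilon\bar V$.*

**Proof.** (a) The noise contributes only terms of degree less than $2k$. By (F3), the flow condition holds for some $\gamma_1>0$, and the jump condition holds for every $\gamma_2>1$.

(b) Let $V$ be the leading form of an SOS certificate for $\tau$. We have $V(e^{tA}x)\le e^{-\gamma_1t}V(x)$ and $|e^{tA}x|\ge e^{-t\|A\|}|x|$. Letting $t\to\infty$ gives $\gamma_1\le2k\|A\|$. Thus $\gamma_2\to1$ as $\tau\to0$.

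Let $\bar V$ be the average of the forms $V\circ S_I$. Each $S_I$ is an involution, so (3.3) gives $\gamma_2^{-1}V\preceq\bar V\preceq\gamma_2V$. Hence $p=\bar V-V$ satisfies $\pm p\preceq(\gamma_2-1)V$. Integrating $D_AV\preceq0$ also gives $V\circ e^{tA}\preceq V$ for $t\ge0$.

On forms of degree $2k$, the operators $q\mapsto q\circ e^{tA}$, $t\ge0$, span a finite-dimensional space. This space is closed, so it contains their derivative $D_A$. Therefore
$$D_Aq=\sum_lc_l\,q\circ e^{t_lA}$$
for finitely many $c_l$ and $t_l\ge0$ that depend only on $A$ and $k$. With $C=\sum_l|c_l|$, we obtain

$$
D_A\bar V=D_AV+D_Ap\preceq C(\gamma_2-1)V\preceq C\gamma_2(\gamma_2-1)\bar V .
$$

It remains to take $\tau$ small. ∎

**Proposition 3.4.** *The threshold $g_{\rm c}$ is the supremum of the $g$ for which $A_g$ is diagonally stable.*

**Proof.** If $A_g$ is diagonally stable, then $x^\top\Xi x$ satisfies Lemma 3.3(a). Conversely, a compositional certificate has a leading form $V=\sum_ic_ix_i^{2k}$ with $c_i>0$. Let $x$ be a centered Gaussian vector with covariance $X\ne0$. Gaussian integration by parts and (3.3) give

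$$
0>\mathbb E\,D_{A_g}V(x)=2k\,(2k-1)!!\sum_ic_iX_{ii}^{k-1}(A_gX)_{ii}.
$$

Some $(A_gX)_{ii}$ is therefore negative, and Theorem 2.1 applies. ∎

Thus higher-degree local certificates do not raise the threshold. The weights here are optimal. The small-gain test of Zaker et al. (2024, Theorem 4.2) is only a sufficient way to choose weights, and can be more conservative.

**Remark 3.5.** Jump counters $\vartheta_i$ do not raise the compositional threshold either. Suppose that the leading forms are $\sum_ic_i(\vartheta_i)x_i^{2k}$, with $c_i>0$, and that (3.2) holds along a periodic schedule. If $g>g_{\rm c}$, Theorem 2.1 at a slightly smaller coupling gives $X\ne0$ with $(A_gX)_{ii}>0$ whenever $X_{ii}>0$. For small $\tau$, one noise-free step decreases no coordinate variance of this Gaussian law. The positive number $\sum_ic_i(\vartheta_i)X_{ii}^k$ would then contract at every step of a cycle, which is impossible.

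## 4 Upper Bound on the Monolithic Gain

A Gaussian variable is unbounded, but SOS reasoning of low degree cannot tell it from a bounded one. The following definition makes this precise.

**Definition 4.1.** A number $\theta>0$ is *$k$-admissible* if

$$
\mathbb E\Big[p(Z)^2\prod_{i=1}^s(\theta-Z_i^2)\Big]\ge0
$$

whenever $Z$ is a centered Gaussian vector, $Z_1,\dots,Z_s$ are linear functions of $Z$ with unit variance, and $p$ is a polynomial with $s+\deg p\le k$.

**Lemma 4.2.** *The number $3$ is $2$-admissible. For each $k\ge2$, there is a $k$-admissible number $\theta=4k+O(\sqrt{k\log k})$.*

**Proof.** Let $Z_1,Z_2$ be standard, with correlation $\varrho$. The two nontrivial cases for $k=2$ are

$$
\begin{aligned}
\mathbb E[(c_0+c_1Z_2)^2(3-Z_1^2)]&=2c_0^2+2c_1^2(1-\varrho^2)\ge0,\\
\mathbb E[(3-Z_1^2)(3-Z_2^2)]&=4+2\varrho^2\ge0.
\end{aligned}
$$

For general $k$, we first prove an elementary restricted-range inequality of the type due to Mhaskar and Saff (1984). Let $\theta=4k+4j$ with an integer $j\ge2$. Let $\psi(t)=P(t)e^{-t^2/2}$ with $\deg P\le2k$.

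The Hermite function of degree $n$ is an eigenfunction of $-\partial_t^2+t^2$ with eigenvalue $2n+1$. In Lebesgue norms, this gives

$$
\|\psi'\|_2^2+\|t\psi\|_2^2\le(4k+1)\|\psi\|_2^2 .
$$

Repeating the bound at successive degrees yields $\|t^j\psi\|_2^2\le(4k+2j)^j\|\psi\|_2^2$. Moreover, $\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2$ and $\|\psi\|_2^2\le\|\psi\|_\infty\|\psi\|_1$. Hence $\|\psi\|_2\le\theta^{1/4}\|\psi\|_1$.

Since $\int_{t^2>\theta}t^{-2j}\,\mathsf dt\le\theta^{1/2-j}$, the Cauchy–Schwarz inequality gives

$$
\int_{t^2>\theta}|\psi|\,\mathsf dt\le\theta^{1/2}\Big(1-\frac{2j}\theta\Big)^{j/2}\|\psi\|_1\le\theta^{1/2}e^{-j^2/\theta}\|\psi\|_1. \tag{4.1}
$$

Take the least $j\ge2$ with $\theta^{1/2}e^{-j^2/\theta}\le1/(2k)$. Such a $j$ always exists, and $j\le\lceil3\sqrt{k\ln k}\rceil$ for large $k$.

Now let $P=p^2\prod_{i\le s}(\theta-Z_i^2)$. Condition on the component of $Z$ independent of $Z_i$. Then $P$ is a polynomial of degree at most $2k$ in $Z_i$, so (4.1) gives
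$$\mathbb E\big[|P|\,\mathbf 1\{Z_i^2>\theta\}\big]\le\mathbb E|P|/(2k).$$
The polynomial $P$ can be negative only on the union of these $s\le k$ events. Its negative part thus has mean at most $\mathbb E|P|/2$, and so $\mathbb EP\ge0$. ∎

**Theorem 4.3.** *If $\theta$ is $k$-admissible, then every reflecting network satisfies $g_k\le\theta g_{\rm c}$.*

**Proof.** Let $g>\theta g_{\rm c}$, and choose $g_0\in(g_{\rm c},g/\theta)$. By Proposition 3.4 and Theorem 2.1, some nonzero positive semidefinite $X$ satisfies $g_0(KX)_{ii}\ge a_iX_{ii}$ for all $i$. Choose $\kappa>0$ with $1+\kappa/a_i\le g/(\theta g_0)$ for all $i$. Define $r_i\ge0$ by

$$
(a_i+\kappa)r_i^2=g(KX)_{ii}. \tag{4.2}
$$

Then $r_i^2\ge\theta X_{ii}$, and in particular $r\ne0$.

Let $y$ be centered Gaussian with covariance $X$. Put $w_i=y_i/r_i$, with $w_i=0$ if $r_i=0$. For a function $f$ on $\{\pm1\}^N$, let $\tilde{\mathbb E}f$ be the expectation of its multilinear extension at $w$.

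We claim that $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le k$. We may take $q$ multilinear. The multilinear extension of $q^2$ is then

$$
\sum_I\big(\partial_Iq(w)\big)^2\prod_{i\in I}(1-w_i^2),\qquad \partial_I=\prod_{i\in I}\partial_i. \tag{4.3}
$$

For $w\in[-1,1]^N$, this follows by expanding $q(s)=\sum_I\partial_Iq(w)\prod_{i\in I}(s_i-w_i)$ and taking independent signs with means $w_i$. Being a polynomial identity, it holds for all $w$.

Write $w_i=t_iZ_i/\sqrt\theta$, with $Z_i$ standard and $t_i\in[0,1]$. Then
$$1-w_i^2=(1-t_i^2)+t_i^2(\theta-Z_i^2)/\theta.$$
Since $\deg\partial_Iq\le k-|I|$, admissibility shows that every term of (4.3) has nonnegative mean. This proves the claim.

Suppose that SOS certificates of degree $2k$ exist at $g$ for every $\tau$. Take $\bar V=F(x_1^2,\dots,x_N^2)$ from Lemma 3.3(b), with $\varepsilon<2k\kappa$, and substitute $x_i=r_is_i$. The values of $F$ and $\partial_iF$ do not depend on the signs $s$. Also, $\tilde{\mathbb E}\,x_ix_j=X_{ij}$ for $i\ne j$. As $K$ has zero diagonal, (4.2) and Euler's identity give

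$$
\tilde{\mathbb E}\,D_{A_g}\bar V=2\sum_i\partial_iF\cdot\big(-a_ir_i^2+g(KX)_{ii}\big)=2k\kappa\,\bar V(r).
$$

But $\varepsilon\bar V-D_{A_g}\bar V$ is a sum of squares of forms of degree $k$. The claim therefore gives $(\varepsilon-2k\kappa)\bar V(r)\ge0$, a contradiction. ∎

## 5 Construction of Extremal Networks

We now construct networks that match this bound asymptotically. One group of subsystems stores a vector $h\in\mathbb R^d$, and a second group is driven toward linear functions of $h$. If $h$ is large compared with the total energy, the energies of the second group reveal its direction. Fast rotations in the first group let the certificate use this information.

Fix $k\ge2$ and $\varepsilon\in(0,1)$. The parameters $L,\delta,d,L',M,\omega$ will be chosen in that order.

### 5.1 The Network

The network has two kinds of *sites*.

The *test sites* are the nodes $u\in\mathbb R^d$ of the product Gauss–Hermite rule with $2k$ points per axis. Their weights $\pi_u$ are positive. The average $\langle f\rangle=\sum_u\pi_uf_u$ agrees with the standard Gaussian mean on polynomials of degree at most $4k-1$.

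The *storage sites* come in ordered pairs $(p,q)$ and have weight $\pi=1$. For each $1\le i<j\le d$ there are two pairs, labeled by the vectors
$$(\mathsf b_i,\ \mathsf b_j)\qquad\text{and}\qquad(\mathsf b_i+\mathsf b_j,\ \mathsf b_i-\mathsf b_j).$$
Let $W$ have these labels as rows, divided by $\sqrt{3(d-1)}$. Then $W^\top W$ is the identity, and the two rows of each pair are orthogonal. The products $(Wh)_p(Wh)_q$ are multiples of $h_ih_j$ and $h_i^2-h_j^2$, so they span the traceless quadratic forms in $h$. Define $J$ by $(Jm)_p=m_q$ and $(Jm)_q=-m_p$.

Each site $i$ holds $M$ subsystems $x_{i1},\dots,x_{iM}$. Let $m_i$ be their mean and $e_i$ their mean square, so that $m_i^2\preceq e_i$. Let $m_{\mathcal S}$ be the vector of storage means, and set

$$
\begin{gathered}
h=\varepsilon^{-1/2}W^\top m_{\mathcal S},\qquad \zeta=m_{\mathcal S}-\sqrt\varepsilon\,Wh,\qquad \ell_u=u^\top h,\qquad z_u=m_u-\ell_u,\\
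H=|h|^2,\qquad \mathcal E=\sum_{\text{all sites}}\pi_ie_i,\qquad \mathcal N=\langle e^k\rangle .
\end{gathered}
$$

Note that $\varepsilon H+|\zeta|^2=|m_{\mathcal S}|^2\preceq\mathcal E$.

Let $\tilde K$ be the matrix of the linear vector field that gives every subsystem at site $i$ the velocity $v_i$, where

$$
v_u=m_u-Lz_u,\qquad v_{\mathcal S}=m_{\mathcal S}+L\varepsilon^{-1/2}W\langle uz\rangle-L'\zeta+\omega Jm_{\mathcal S}. \tag{5.1}
$$

The network has all damping rates equal to $1$. Its coupling matrix $K$ is $\tilde K$ with the diagonal removed. The noise parameters are arbitrary.

### 5.2 The Certificate

The following inequality is the source of the constant $\theta_k$. Its constant $C$ does not depend on $d$.

**Lemma 5.1.** *There is $C=C(k,\varepsilon)$ with the following property. For each $d\ge2$, there is a symmetric traceless matrix $Y$ such that*

$$
\mathcal E^{k-1}H\preceq(\theta_k^{-1}+\varepsilon)\mathcal E^k+C\mathcal E^{k-1}\langle z^2\rangle+h^\top Yh+\frac C{\sqrt d}(\mathcal E^k+\mathcal N). \tag{5.2}
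$$

*The entries of $Y$ are forms of degree $k-1$ in $\mathcal E$ and the test energies $e_u$, with coefficients independent of $M$.*

**Proof.** Write $\theta=\theta_k$ and $n=k-1$. Constants denoted by $C$ depend only on $k$ and $\varepsilon$.

Let $p(t)$ be a multiple of $\mathrm{He}_{k+1}(t)/(t^2-\theta)$ with $\mathbb Ep(Z)^2=1$ for standard $Z$. It has degree $n$ and the parity of $n$. Since $\mathrm{He}_{k+1}$ is orthogonal to $p$, we have $\mathbb E[Z^2p(Z)^2]=\theta$. Expand

$$
p(t)^2=1+\sum_{i=1}^n\alpha_i\mathrm{He}_{2i}(t),\qquad t\,p(t)^2=\sum_{i=0}^n\beta_i\mathrm{He}_{2i+1}(t).
$$

By parity, $\phi_u=H^np(\ell_u/\sqrt H)^2$ is the square of a polynomial in $h$.

For a symmetric tensor $T$, let $T[h^j]$ be its contraction with $j$ copies of $h$. The Hermite tensor $\mathcal H_j(u)$ is the symmetric tensor with $\mathcal H_j(u)[h^j]=H^{j/2}\mathrm{He}_j(\ell_u/\sqrt H)$. Put $\hat f_j=\langle f\mathcal H_j\rangle$. For $j\le2k-1$, exactness of the rule gives Bessel's inequality

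$$
|\hat f_j|^2\preceq j!\,\langle f^2\rangle . \tag{5.3}
$$

It holds in the SOS order because it compares quadratic forms in the values $f_u$.

Multiply $e_u\succeq m_u^2\succeq\ell_u^2+2\ell_uz_u$ by $\phi_u$ and average. This gives
$$H^n\langle e\rangle+P\succeq\theta H^k+2Q,$$
where

$$
P=\sum_{i=1}^n\alpha_iH^{n-i}\hat e_{2i}[h^{2i}],\qquad Q=\sum_{i=0}^n\beta_iH^{n-i}\hat z_{2i+1}[h^{2i+1}].
$$

Since $\langle e\rangle\preceq\mathcal E$, we get $H^n(\theta H-\mathcal E)\preceq P-2Q$. By (F1), the polynomial $((\theta H)^n-\mathcal E^n)(\theta H-\mathcal E)$ is SOS. Hence

$$
\mathcal E^{k-1}H\preceq\theta^{-1}\mathcal E^k+\theta^{n-1}(P-2Q). \tag{5.4}
$$

To bound $Q$, view $\hat z_{2i+1}[h^{2i+1}]$ as the inner product of $h^{\otimes(i+1)}$ and $\hat z_{2i+1}[h^i]$. For every $t>0$, (F2) gives

$$
\pm H^{n-i}\hat z_{2i+1}[h^{2i+1}]\preceq tH^k+H^{k-1}|\hat z_{2i+1}|^2/(4t).
$$

Take $t$ small, and use (5.3) and $H\preceq\mathcal E/\varepsilon$. This yields

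$$
-2\theta^{n-1}Q\preceq\tfrac\varepsilon2\mathcal E^k+C\mathcal E^{k-1}\langle z^2\rangle. \tag{5.5}
$$

It remains to bound $P$.

*Case $k=2$.* Here $P=h^\top\hat e_2h$. Let $Y$ be the traceless part of $\hat e_2$. By (F2) and (5.3), the remaining part satisfies

$$
\frac{\operatorname{tr}\hat e_2}{d}H\preceq\frac{|\hat e_2|^2+H^2}{2\sqrt d}\preceq\frac C{\sqrt d}(\mathcal E^2+\mathcal N).
$$

Together with (5.4) and (5.5), this proves (5.2).

*Case $k\ge3$.* For $i\ge2$, view $\hat e_{2i}[h^{2i}]$ as the inner product of $h^{\otimes(i+1)}$ and $\hat e_{2i}[h^{i-1}]$. For $i=1$, view $H\hat e_2[h^2]$ as the inner product of $Hh$ and $\hat e_2[h]$. In both cases (F2) gives

$$
\pm H^{n-i}\hat e_{2i}[h^{2i}]\preceq tH^k+H^{k-3}|\hat e_{2i}[h]|^2/(4t).
$$

Define the symmetric matrix $Y_0$ by $h^\top Y_0h=\sum_{i=1}^n|\hat e_{2i}[h]|^2$. Its entries are quadratic in the $e_u$. For small $t$, (5.4) and (5.5) give

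$$
\mathcal E^{k-1}H\preceq(\theta^{-1}+\varepsilon)\mathcal E^k+C\mathcal E^{k-1}\langle z^2\rangle+C\mathcal E^{k-3}h^\top Y_0h. \tag{5.6}
$$

Let $Y$ be the traceless part of $C\mathcal E^{k-3}Y_0$. By (5.3), $\operatorname{tr}Y_0=\sum_i|\hat e_{2i}|^2\preceq C\langle e^2\rangle$. By (F1), the remaining part of the last term is therefore bounded, in the SOS order, by
$$\frac Cd\,\mathcal E^{k-2}\langle e^2\rangle\preceq\frac Cd\,(\mathcal E^k+\mathcal N).$$
This proves (5.2). ∎

**Theorem 5.2.** *For every $k\ge2$ and $\varepsilon\in(0,1)$, the parameters can be chosen so that*

$$
g_{\rm c}\le\frac1{1-\varepsilon},\qquad g_k\ge\frac1{\theta_k^{-1}+10\varepsilon}.
$$

*Consequently, $G_k\ge\theta_k$.*

**Proof.** We start from $V_0=\mathcal E^k+\delta\mathcal N$ and add a small correction at the end.

*Step 1: choice of $L$.* We have $D_{\tilde K}e_i=2m_iv_i$. Since $J$ is skew-symmetric, (5.1) gives

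$$
\begin{aligned}
\tfrac12D_{\tilde K}\mathcal E&=|m_{\mathcal S}|^2+\langle m^2\rangle-L\langle z^2\rangle-L'|\zeta|^2\\
&\preceq(1+2\varepsilon)H-(L-1-\varepsilon^{-1})\langle z^2\rangle-(L'-1)|\zeta|^2 .
\end{aligned}
$$

Set $L=3C+1+\varepsilon^{-1}$, with $C$ from Lemma 5.1. That lemma then gives

$$
\begin{aligned}
\tfrac1{2k}D_{\tilde K}\mathcal E^k\preceq{}&(\theta_k^{-1}+5\varepsilon)\mathcal E^k+(1+2\varepsilon)h^\top Yh\\
&+\frac{3C}{\sqrt d}(\mathcal E^k+\mathcal N)-(L'-1)\mathcal E^{k-1}|\zeta|^2 .
\end{aligned} \tag{5.7}
$$

*Step 2: choice of $\delta$ and $d$.* Since $L\ge2$, the quadratic form

$$
L\ell_u^2-m_uv_u=(L-1)\ell_u^2+(L-2)\ell_uz_u+(L-1)z_u^2
$$

is SOS. Using (F1), $\langle\ell^{2k}\rangle=(2k-1)!!\,H^k$ and $H\preceq\mathcal E/\varepsilon$, we obtain

$$
\tfrac1{2k}D_{\tilde K}\mathcal N\preceq L\langle e^{k-1}\ell^2\rangle\preceq\varepsilon\mathcal N+C_1\mathcal E^k ,
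$$

where $C_1$ depends only on $k$ and $\varepsilon$.

Choose $\delta\in(0,1]$ with $\delta C_1\le\varepsilon$. Then choose $d\ge2$ with $3C/\sqrt d\le\varepsilon\delta$. Now $\frac\delta{2k}D_{\tilde K}\mathcal N$ and the third term of (5.7) are each $\preceq\varepsilon V_0$.

*Step 3: choice of $L'$.* Since $Y$ is traceless, there are linear combinations $y_{pq}$ of its entries such that

$$
(1+2\varepsilon)h^\top Yh=\varepsilon\sum_{(p,q)}y_{pq}(Wh)_p(Wh)_q .
$$

Put $R=\sum_{(p,q)}y_{pq}m_pm_q$. The difference $(1+2\varepsilon)h^\top Yh-R$ is a finite sum of products of three factors: a monomial of degree $k-1$ in $\mathcal E$ and the $e_u$, a coordinate of $\zeta$, and a linear form in $m_{\mathcal S}$.

Each such monomial is SOS and is $\preceq$ a constant times $\mathcal E^{k-1}$. Applying (F2) to the other two factors gives

$$
(1+2\varepsilon)h^\top Yh\preceq R+\varepsilon\mathcal E^k+C_2\mathcal E^{k-1}|\zeta|^2,
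$$

with $C_2$ independent of $L'$, $M$ and $\omega$. Set $L'=C_2+1$. Combining the three steps, we get

$$
\tfrac1{2k}D_{\tilde K}V_0\preceq(\theta_k^{-1}+8\varepsilon)V_0+R .
$$

*Step 4: choice of $M$.* The diagonal entries of $\tilde K$ are $M^{-1}\partial v_i/\partial m_i$, and they do not depend on $\omega$. Choose $M$ so that their absolute values are at most $\varepsilon$. The form $V_0$ has nonnegative coefficients in the squared coordinates. Removing the diagonal therefore costs at most $\varepsilon V_0$:

$$
\tfrac1{2k}D_KV_0\preceq(\theta_k^{-1}+9\varepsilon)V_0+R . \tag{5.8}
$$

*Step 5: choice of $\omega$.* Let $\Psi=\sum_{(p,q)}y_{pq}(e_p-e_q)$. The rotation $J$ leaves $\mathcal E$ and the test energies fixed, and changes $e_p-e_q$ at the rate $4m_pm_q$. Hence
$$D_K\Psi=4\omega R+\Psi_1,$$
where the form $\Psi_1$ does not depend on $\omega$. Define the sign-invariant form

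$$
V=\mathcal E^k+\delta\mathcal N-\frac k{2\omega}\Psi .
$$

The correction cancels $R$ in (5.8), so

$$
D_KV\preceq2k(\theta_k^{-1}+9\varepsilon)V_0-\frac k{2\omega}\Psi_1 .
$$

We have $V_0\succeq c|x|^{2k}$ for some $c>0$. By (F3), a large enough $\omega$ gives
$$V\succeq V_0/2,\qquad D_KV\preceq2k(\theta_k^{-1}+10\varepsilon)V.$$
Since $D_{A_g}V=-2kV+gD_KV$, Lemma 3.3(a) applies whenever $g(\theta_k^{-1}+10\varepsilon)<1$. This proves the bound on $g_k$.

*Step 6: the compositional threshold.* Let $h$ be a standard Gaussian vector. Give every subsystem at test site $u$ the value $u^\top h$. Give every subsystem at storage site $p$ the value $\sqrt\varepsilon\,(Wh)_p$. Let $X$ be the covariance of this state.

Here $z=0$ and $\zeta=0$. Also $\mathbb E\,m_pm_q=0$, because paired rows of $W$ are orthogonal. Thus (5.1) gives $(\tilde KX)_{ii}=X_{ii}$, and hence $(KX)_{ii}\ge(1-\varepsilon)X_{ii}$ for every subsystem $i$. By Theorem 2.1, $A_g$ is not diagonally stable when $g(1-\varepsilon)\ge1$. Proposition 3.4 completes the proof. ∎

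## 6 Comparison Study

### 6.1 SOS Certificates

**Theorem 6.1.** *For reflecting networks and the thresholds of Definition 3.2, one has*
$$\theta_k\le G_k\le4k+O(\sqrt{k\log k}),\qquad k\ge2.$$
*In particular, $G_k/(4k)\to1$. Moreover, $G_2=3$.*

**Proof.** Combine Lemma 4.2 with Theorems 4.3 and 5.2. Since $\mathrm{He}_3(t)=t^3-3t$, we have $\theta_2=3$. ∎

**Remark 6.2.** The theorem also holds if a certificate must cover all resets $x_i\mapsto c_ix_i+\varsigma_i$ with $|c_i|\le1$. The upper bound persists because these resets include reflections. For large $\omega$, the form $V$ has positive coefficients in the squared coordinates, as does $x^\top\Xi x$. In the SOS order, neither form is increased by such a scaling of the coordinates. Thus $g_{\rm c}$ and the lower bound are unchanged.

**Remark 6.3.** Asynchronous jumps are essential to the upper bound. Take $N=3$ and $a_i=1$, with $K_{12}=K_{21}=K_{23}=1$, $K_{32}=-1$ and all other entries zero. Then $g_{\rm c}=1$. Indeed, the identity weight works for $g<1$, and $X=vv^\top$ with $v=(1,1,0)^\top$ excludes $g\ge1$.

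However, $K$ is nilpotent, so every $A_g$ has a quadratic Lyapunov function. If all subsystems always jump together, this function certifies every coupling strength.

### 6.2 Nonnegative Certificates

**Theorem 6.4.** *For every $\Lambda>0$, some reflecting network has, at a coupling $g>\Lambda g_{\rm c}$, a certificate of degree six for every $\tau$.*

**Proof.** Choose $k\ge3$ and $\varepsilon$ with $(1-\varepsilon)/(\theta_k^{-1}+10\varepsilon)>\Lambda$, and keep the test sites for this $k$. Dividing (5.6) by $\mathcal E^{k-3}$ gives the pointwise inequality

$$
\mathcal E^2H\le(\theta_k^{-1}+\varepsilon)\mathcal E^3+C\mathcal E^2\langle z^2\rangle+Ch^\top Y_0h .
$$

Set $\mathcal N=\langle e^3\rangle$, and let $Y$ be the traceless part of $CY_0$. As at the end of Lemma 5.1, inequality (5.2) now holds pointwise with exponent $3$ and the same $\theta_k$.

Steps 1–5 of Theorem 5.2 use $\theta_k$ only through (5.2). They therefore apply with exponent $3$ and with $\le$ in place of $\preceq$. They produce a positive definite sign-invariant sextic with
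$$D_KV\le6(\theta_k^{-1}+10\varepsilon)V.$$
Step 6 is unchanged, and Lemma 3.3(a) finishes the proof. ∎

Combine this with Theorem 4.3, taking $\Lambda$ large. For every degree bound, some network has a sextic certificate for every $\tau$, but no SOS certificate within that bound once $\tau$ is small.

### 6.3 Computational Complexity Analysis

A general polynomial of degree $2k$ in $N$ variables has $\binom{N+2k}{2k}$ coefficients. By Proposition 3.4, the compositional threshold requires only $N$ weights.

At the size and degree discussed by Zaker et al. (2024), namely $N=1000$ and degree four, the monolithic template has about $4\times10^{10}$ coefficients. For a reflecting network, its SOS program raises the threshold by a factor of at most three. A large gain $\Lambda$ requires degree at least $(1/2-o(1))\Lambda$, whatever the topology. Their case study itself has cubic dynamics on a box and lies outside Definition 2.2.

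## 7 Conclusion

For linear scalar networks with asynchronous reflecting jumps, global SOS certificates that must exist for every sampling period can improve on optimally weighted sums by asymptotically twice their degree, and by no more. At degree four the supremal gain is exactly three. Without the SOS requirement, degree six already gives unbounded gain.

The extremal networks are very large and have widely separated coupling gains, so they do not describe typical performance. The results do not cover nonlinear or vector subsystems, bounded state sets with SOS multipliers, or counter-dependent monolithic certificates. We also leave open whether $G_k=\theta_k$ for $k\ge3$. By Theorem 4.3, this would follow if $\theta_k$ were $k$-admissible.
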